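# Self-Organizing Maps without a Stability Limit

Claude

*Autonomous unpublished manuscript*

*Local stability of periodic regular Euclidean maps under winner-dependent learning rates*

# Part I. Preamble

## Motivation

A two-dimensional self-organizing map (SOM) [Koh82] trained on a slab of half-width $s$ stays flat while $s$ is small. It folds into the extra dimension once $s$ passes a *stability limit* $s^*$, which Ritter and Schulten [RS88] computed for the square map. Schewtschenko [Sch09] treated all three regular Euclidean maps. In units of the edge length, the limits are $1.5$, $1.549$ and $1.604$ for the nearest-neighbor (NN) function, and about $2.02\,\sigma$ for a wide Gaussian of width $\sigma$. He also points out the price of the Gaussian: many neurons have to be adapted in each step. The established remedy against folding is nevertheless to widen the neighborhood, globally or locally [DBH96].

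We ask how large $s^*$ can be if only $K$ neurons are adapted per step. We keep the analytic setting of [RS88, Sch09]: a Euclidean slab, uniform input, periodic boundaries and local stability of the regular flat state.

### Removing the limit

Let the learning rate depend on the winner. Such rates were used in [BDH96] to control the magnification of a map. We choose them in a periodic pattern of zeros and ones. On each regular map we give a decreasing neighborhood function with at most 13 nonzero values for which

$$s^*=\infty .$$

The flat state is also stable against displacements within its plane, up to translations. On the square map the rule is simple: give weights $1,1,\frac12,\frac14$ to the distances $0,1,\sqrt2,2$, and ignore every sample won by a black square of the checkerboard.

### How far positive learning rates can go

Consider maps that are large compared with $K$, and in which every neuron is trained at the same mean rate. We prove that every symmetric neighborhood function has $s^*=O(\sqrt K)$. So within this class, no sparse or irregular pattern improves the order of growth suggested by the Gaussian.

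On the square map we also determine what lies between these two cases. Allow any even, translation-invariant neighborhood function that is largest at the winner, and learning rates that differ by a factor of at most $\Gamma$. For $K$ above an absolute constant, the best stability limit is, up to absolute constant factors,

$$\min\{K^{1/2}\Gamma^{1/2},\;K^{3/4}\Gamma^{1/4}\}.$$

We know of no earlier result of either kind. Our linearization follows [RS88]. The cancellation behind $s^*=\infty$ is familiar from red–black relaxation, where a half-sweep makes the residual vanish on one color [TOS01]. The upper bounds use the entrywise cube of a positive semidefinite matrix, a device from spectral graph theory (cf. [JMTZ25, Sec. 9], which builds on work of Räty, Sudakov and Tomon).

## Overview / Reader's Guide

Chapter 1 fixes the model and defines stability. Chapter 2 constructs the maps without a stability limit. Chapter 3 proves the upper bounds and constructs maps that attain them. Asterisked sections can be passed over on a first reading, and four longer arguments are placed in the appendix.

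# Part II. Preparatory work

## 1 The SOM in a slab

This chapter describes the three maps in a common notation and reduces their stability to two eigenvalue problems.

### 1.1 Maps and adaption rule

Take a regular map of edge length 1 with a node at the origin, in which each node has $q\in\{3,4,6\}$ nearest neighbors. These are the (6,3)-, (4,4)- and (3,6)-maps of [Sch09]. A Voronoi cell has side length $\ell=\tan(\pi/q)$ and area $a_0=q\ell/4$.

Color the nodes so that neighbors differ, using two colors for $q=3,4$ and three for $q=6$. The color class $S$ of the origin is a lattice, and we call its nodes *marked*. We work on the torus $\mathbb T=\mathbb R^2/nS$ with $n\ge6$. It carries $N=2n^2$ or $N=3n^2$ nodes.

The samples $v$ are independent and uniform on $\mathbb T\times[-s,s]$. If the weight $w_j$ is nearest to $v$, all weights are updated by

$$w_r\leftarrow w_r+\varepsilon\,h_{rj}\,(v-w_r).\tag{1.1}$$

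Differences are taken along shortest geodesics. We always assume that $H=(h_{rj})$ is nonnegative, has positive row sums $D_r$, and vanishes for $|r-j|>n/2$. The last condition makes the relevant geodesics unique near the *flat state* $\bar w_r=(r,0)$. We write $D=\operatorname{diag}(D_r)$ and call $H$ *balanced* if all $D_r$ are equal. The neighborhood functions of the analytic study in [Sch09] are symmetric and balanced.

With $V_j(w)$ the Voronoi cell of $w_j$, the expected step is $\varepsilon F(w)/N$, where

$$F_r(w)=\frac1{2sa_0}\sum_j h_{rj}\int_{V_j(w)}(v-w_r)\,dv .$$

We call $H$ *admissible* if $F(\bar w)=0$, that is, if $\sum_jh_{rj}(j-r)=0$ for all $r$.

### 1.2 *Linearization

Let $\langle\cdot\rangle_e$ denote the mean over the unit vectors $e$ from a node to its neighbors. Put

$$(Ay)_j=\langle y_{j+e}\rangle_e,\qquad L=4(I-A),\qquad T_e=2ee^T-I,\qquad g=\tfrac12+\tfrac{\ell^2}6 .$$

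Thus $g=1,\frac23,\frac59$ for $q=3,4,6$.

**Lemma 1.1.** *Let $H$ be admissible and $w_r=(r+u_r,\,y_r)$. For fixed $s$, and up to an error $O(|w-\bar w|^2)$, the equation $\dot w=F(w)$ splits into*

$$\dot y=-By,\qquad B=D-\frac{s^2}3HL,\tag{1.2}$$

$$\dot u_r=-D_ru_r+\sum_jh_{rj}\big(\mu_j+(j-r)p_j\big),\tag{1.3}$$

*where*

$$p_j=2\langle e\cdot u_{j+e}\rangle_e,\qquad \mu_j=g\,u_j+\big\langle((1-g)I+gT_e)\,u_{j+e}\big\rangle_e .\tag{1.4}$$

The proof is given in Section A.1.

### 1.3 Definition of Stability

**Definition 1.2.** The *stability limit* $s^*$ is the supremum of all $s_0$ such that, for every $s<s_0$, all eigenvalues of $B$ have positive real part. We call $H$ *laterally stable* if all eigenvalues of (1.3) have negative real part, apart from a double zero belonging to the translations.

Lateral stability does not depend on $s$. If $HL$ has an eigenvalue with positive real part, then $s^*<\infty$. If moreover $D=D_0I$, and $\lambda$ is the largest real part of an eigenvalue of $HL$, then

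$$s^*=\sqrt{3D_0/\lambda}.\tag{1.5}$$

For the NN function $H=I+qA$, this gives $s^*\to\sqrt{3q/(q+1)}$ as $n\to\infty$. These are the three values of [Sch09].

# Part III. Analysis

## 2 Maps without a stability limit

Folding comes from the term $HL$ in (1.2). A neuron lying above the mean of its neighbors wins samples that lie too high, and these lift it further. We will let only marked winners act, and shape each update so that it lifts every marked neuron by exactly the mean lift of its neighbors.

### 2.1 The neighborhood functions

Let

$$h_{rj}=\mathbf 1_S(j)\,\phi(|r-j|),\tag{2.1}$$

with $\phi$ as in the following table and zero at larger distances. A dash marks a distance that does not occur.

| map | $0$ | $1$ | $\sqrt2$ | $\sqrt3$ | $2$ | adapted neurons |
|---|---|---|---|---|---|---|
| (6,3) | 1 | 1 | – | 1/3 | 0 | 10 |
| (4,4) | 1 | 1 | 1/2 | – | 1/4 | 13 |
| (3,6) | 1 | 1 | – | 1/3 | 0 | 13 |

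All neurons compete and all are trained, but a sample with an unmarked winner causes no update. Let $q_S$ be the number of marked neighbors of an unmarked node, so that $q_S=3,4,3$ for $q=3,4,6$.

**Theorem 2.1.** *For each of the three maps and every $n\ge6$, the matrix (2.1) is admissible, balanced and laterally stable. For every $s$, the only eigenvalue of $B$ is $q_S$. Hence*

$$\boxed{s^*=\infty .}$$

The proof occupies the next two sections.

### 2.2 The extra dimension

For an unmarked node $r$, the entry $h_{rj}$ is 1 if $j$ is a marked neighbor of $r$, and 0 otherwise. For marked nodes $r$ and $j$, the table shows that $h_{rj}$ is the number of their common neighbors divided by $q$. Therefore

$$h_{rj}=\langle h_{r+e,\,j}\rangle_e\qquad\text{for all } r\in S\text{ and all }j.\tag{2.2}$$

Summing over $j$ gives $D=q_SI$. The rotation by $2\pi/q_S$ about any node preserves both the map and $S$, so $H$ is admissible.

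By (2.2), the marked rows of $LH$ vanish. By (2.1), the unmarked columns of $H$ vanish. Thus

$$\boxed{HLH=0 .}$$

So $HL$ is nilpotent, and $B=q_SI-\frac{s^2}3HL$ has no eigenvalue other than $q_S$.

### 2.3 *The map dimensions

Write (1.3) as $\dot u=q_S(UV-I)u$. Here $V$ sends $u$ to the values (1.4) on $S$, and

$$U(\mu,p)_r=q_S^{-1}\sum_jh_{rj}\big(\mu_j+(j-r)p_j\big).$$

The operators $UV$ and $M=VU$ have the same nonzero eigenvalues, with multiplicities. Since $M$ commutes with translations by $S$, it acts on the waves $(\mu,p)e^{ik\cdot j}$ by a $3\times3$ matrix $M(k)$.

The neighbors of a marked node lie in one color class if $q=3,4$, and in two if $q=6$. Call the set of $q_S$ unit vectors leading into one such class a *star*. In this section $\langle\cdot\rangle$ is the mean over one star, so that $\langle e\rangle=0$ and $\langle T_e\rangle=0$. Put

$$\zeta_e=e^{ik\cdot e},\qquad c=\langle\zeta_e\rangle,\qquad b=\langle\zeta_e\,e\rangle,\qquad T=\langle\zeta_eT_e\rangle .\tag{2.3}$$

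On the color class belonging to the star, $U$ produces a wave of amplitude $u'=\bar c\mu-\bar b\,p$. By (2.2), its amplitude on $S$ is the mean over the stars of

$$\big\langle\big\langle\zeta_e\bar\zeta_{e'}\,(\mu+(e-e')p)\big\rangle\big\rangle=c\,u'+\bar c\,b\,p,$$

where both $e$ and $e'$ run over the star. Inserting these amplitudes in (1.4), we find that $M(k)$ is the mean over the stars of

$$M_0=\begin{pmatrix}\bar c\,(cI+gT)& g\bar c\,b-(cI+gT)\bar b\\ 2\bar c\,b^T&-2|b|^2\end{pmatrix}.$$

The differences $e-e'$ within a star generate $S$. Hence $|c|=1$ only for the wave that is constant on $S$. There $b=0$, $T=0$ and $M(k)=\operatorname{diag}(1,1,0)$, which accounts for the two translations.

Now let $|c|<1$. Multiplying all $\zeta_e$ by a common phase does not change $M_0$, so we may assume $0\le c<1$. We use the inner product with squared norm $|\mu|^2+\frac{1+g}2|p|^2$. The real part of the quadratic form of $M_0-I$ is then

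$$c\operatorname{Re}\mu^*(cI+gT)\mu-|\mu|^2+\operatorname{Re}(\mu^*f\,p)-\tfrac{1+g}2(1+2|b|^2)|p|^2,\tag{2.4}$$

where $f=g\,(2c\operatorname{Re}b-T\bar b)$.

We have $cI+gT=\langle\zeta_e(I+gT_e)\rangle$. The matrices $I+gT_e$ are positive semidefinite and have mean $I$, so the first term of (2.4) is at most $c|\mu|^2$. Furthermore,

$$\|T\|,\ |b|\le\langle|\zeta_e-c|\rangle\le\sqrt{1-c^2},\qquad |\operatorname{Re}b|\le\langle1-\operatorname{Re}\zeta_e\rangle=1-c .$$

Thus $|f|\le g(1-c)(1+3c)$, and (2.4) is at most

$$-(1-c)|\mu|^2+g(1-c)(1+3c)\,|\mu||p|-\tfrac{1+g}2|p|^2 .$$

This form is negative definite, because

$$g^2(1-c)(1+3c)^2\le\tfrac{256}{81}g^2<4g^2\le2(1+g).$$

Negative definiteness survives the mean over the stars. So all eigenvalues of $M(k)$ have real part less than 1, which completes the proof of Theorem 2.1. ∎

### 2.4 The stochastic process

Stability of the mean field carries over to the algorithm itself.

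**Corollary 2.2.** *Use (2.1) with step sizes $\varepsilon_t\in(0,1]$ satisfying $\sum\varepsilon_t=\infty$. For all $s>0$, $n\ge6$ and $\delta>0$ there is $\varrho>0$ with the following property. If $|w(0)-\bar w|^2+\sum\varepsilon_t^2\le\varrho$, then, with probability at least $1-\delta$, the distance of $w(t)$ from the set of horizontal translates of $\bar w$ tends to zero.*

The proof is a standard supermartingale argument (Section A.2).

In [RS88, Sch09] the limit $s^*$ appears as a pole of the fluctuations in the Fokker–Planck approximation. In that approximation, the stationary covariance $\Sigma$ of $y$ solves $B\Sigma+\Sigma B^T=\frac{\varepsilon s^2}3HH^T$. Since $BH=q_SH$, the solution is

$$\Sigma=\frac{\varepsilon s^2}{6q_S}\,HH^T ,$$

so the pole has disappeared. On the other hand, $e^{-tB}=e^{-q_St}(I+\frac{ts^2}3HL)$. A perturbation imposed from outside can therefore grow by a factor of order $s^2$ before it decays, and we do not claim that $\varrho$ is uniform in $s$.

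### 2.5 *Two necessary ingredients

The matrix (2.1) is not symmetric, and it reaches beyond the nearest neighbors. Both features are needed.

**Theorem 2.3.** *An admissible $H$ has $s^*<\infty$ in each of the following cases.*

1. *$H$ is symmetric with positive diagonal.*
2. *$h_{rj}\le h_{jj}$ for all $r,j$, and $h_{rj}=0$ for $|r-j|>1$.*

*Proof.* In the first case, take nodes $r,j$ at distance greater than $n/2$. The difference $x=\delta_r-\delta_j$ of their indicator vectors lies in the range of $L^{1/2}$ and has $x^THx>0$. So $L^{1/2}HL^{1/2}$, and hence $HL$, has a positive eigenvalue.

In the second case, $\operatorname{tr}HL=4\sum_j\langle h_{jj}-h_{j+e,j}\rangle_e\ge0$, and we are done unless the trace vanishes. If it does, then $H=(I+qA)\eta$ with $\eta=\operatorname{diag}(h_{jj})$. The spectrum of $HL$ is then that of the symmetric, traceless matrix $\eta^{1/2}L(I+qA)\eta^{1/2}$, so it suffices to show that this matrix is nonzero.

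Take $j$ with $\eta_j>0$ and a neighbor $r$ of $j$. By admissibility, $r$ has another neighbor $j'$ with $\eta_{j'}>0$. The $(j,j')$ entry of $\frac q4L(I+qA)$ is minus the number of common neighbors if $j,j'$ are not adjacent. If they are adjacent, then $q=6$ and the entry is $5-2$. It is nonzero in both cases. ∎

## 3 The best stability limit with $K$ adapted neurons

We now bound what can be achieved without switching any winner off. We state the two results first, then prove a spectral estimate that serves both, and finally construct the extremal maps. The letter $C$ denotes sufficiently large absolute constants.

**Theorem 3.1.** *On any of the three maps, let $H$ be admissible, symmetric and balanced, with at most $KN$ nonzero entries. If $N\ge CK$, then*

$$\boxed{s^*\le C\sqrt K .}$$

No translation invariance is assumed here, so $H$ may come from any metric on the set of neurons.

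On the square map, let $\mathcal H(K,\Gamma)$ be the set of admissible, balanced matrices of the form $h_{rj}=\phi(r-j)\,\eta_j$ such that

- $\phi$ is even, has at most $K$ nonzero entries, and satisfies $0\le\phi\le\phi(0)$;
- the rates $\eta_j$ are positive, and $\max\eta\le\Gamma\min\eta$.

**Theorem 3.2.** *Let $K\ge C$, $N\ge CK$ and $\Gamma\ge1$. Then, up to absolute constant factors,*

$$\boxed{\sup_{H\in\mathcal H(K,\Gamma)}s^*\;\asymp\;\min\{K^{1/2}\Gamma^{1/2},\,K^{3/4}\Gamma^{1/4}\}.}$$

*This order is attained by a laterally stable $H$ whose rates form a checkerboard.*

The case $\Gamma=1$ shows that Theorem 3.1 is sharp on the square map.

### 3.1 *A spectral estimate for sparse neighborhoods

Let $E_t$ be the spectral projection of $L$ for the interval $[0,t]$. Section A.3 shows that its diagonal is constant and that, for an absolute constant $C_0$,

$$(E_t)_{rr}\le C_0t\qquad(t\ge1/N).\tag{3.1}$$

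We write $Y\preceq Y'$ if $Y'-Y$ is positive semidefinite.

**Lemma 3.3.** *Put $\tau=1/(42(C_0+1)K)$ and assume $\tau N\ge1$. Let $\Phi$ be symmetric and nonnegative, with row sums 1 and at most $KN$ nonzero entries. Then $\Psi=L^{1/2}\Phi L^{1/2}$ has an eigenvalue greater than $\tau$. If $\Phi$ is a convolution on the square map, then $\Psi$ has at least $\tau N$ such eigenvalues.*

*Proof.* We use the entrywise norm $\|Y\|_3=(N^{-1}\sum_{r,j}|Y_{rj}|^3)^{1/3}$ and four observations.

(a) Hölder's inequality gives $\|\Phi\|_3\ge K^{-2/3}$.

(b) Since $\Phi$ is doubly stochastic, Jensen's inequality gives $\|Y\Phi\|_3,\|\Phi Y\|_3\le\|Y\|_3$.

(c) An orthogonal projection $E$ with constant diagonal $\nu$ satisfies $|E_{rj}|\le\nu$ and $\sum_jE_{rj}^2=\nu$. Hence $\|E\|_3\le\nu^{2/3}$.

(d) If $\Phi\preceq Y$, then $\|\Phi\|_3\le2\|Y\|_3$. To see this, put $Z=Y-\Phi$. By the Schur product theorem, the entrywise cube of $Z$ is positive semidefinite, so $\sum Z_{rj}^3\ge0$. The entrywise positive and negative parts therefore satisfy $\|Z_-\|_3\le\|Z_+\|_3\le\|Y_+\|_3$. Now use $0\le\Phi\le Y_++Z_-$.

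Let $\Omega$ be the spectral projection of $\Psi$ for $(\tau,\infty)$, and suppose that one of the two assertions fails. Then either $\Omega=0$, or $\Omega$ is a convolution with diagonal less than $\tau$. In both cases the orthogonal projection $E$ onto $\operatorname{ran}E_\tau+\operatorname{ran}\Omega$ commutes with $L$ and has constant diagonal at most $(C_0+1)\tau$.

If $x\in\ker E$, then $L^{-1/2}x\in\ker E\subset\ker\Omega$, and so $x^T\Phi x\le\tau\,x^TL^{-1}x$. Consequently,

$$(I-E)\Phi(I-E)\preceq G:=\tau\int_\tau^\infty E_t\,\frac{dt}{t^2},$$

since $G$ acts on the eigenspace of $L$ with eigenvalue $\Lambda$ as $\tau/\max(\Lambda,\tau)$. Expanding the left side and using $-E\Phi E\preceq E$, we obtain

$$\Phi\preceq G+E\Phi+\Phi E+E .$$

By (c) and (3.1), $\|G\|_3\le3(C_0\tau)^{2/3}$. Now (a)–(d) give

$$K^{-2/3}\le12\,\big((C_0+1)\tau\big)^{2/3}=12\cdot42^{-2/3}K^{-2/3}.$$

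This is false, because $12^3<42^2$. ∎

### 3.2 The upper bounds

*Proof of Theorem 3.1.* Scale $H$ to have row sums 1, which does not change $s^*$. The matrices $HL$ and $L^{1/2}HL^{1/2}$ have the same eigenvalues. Lemma 3.3 and (1.5) give $s^{*2}\le3/\tau$. ∎

*Proof of the upper bound in Theorem 3.2.* Write $H=\Phi\eta$, where $\Phi$ is convolution with $\phi$ and $\eta$ is diagonal. Scale the two factors so that $\Phi$ and $H$ both have row sums 1. Then the rates have mean 1, so $\max\eta\ge1$ and $\min\eta\ge1/\Gamma$.

Since $\Phi$ commutes with $L$, we have $\Psi=L\Phi$, and $HL$ has the same eigenvalues as the symmetric matrix $\eta^{1/2}\Psi\eta^{1/2}$. Its largest eigenvalue is

$$\lambda=\max_{x\ne0}\frac{x^T\Psi x}{x^T\eta^{-1}x}.$$

Testing with a top eigenvector of $\Psi$ gives $\lambda\ge\tau/\Gamma$.

For a second test vector, choose $r$ with $\eta_r\ge1$. The projection $\Omega$ has constant diagonal $\nu\ge\tau$ by Lemma 3.3, and $f=\Omega\delta_r/\sqrt\nu$ is a unit vector. We have

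$$\delta_r^T\Psi\delta_r=4\langle\phi(0)-\phi(e)\rangle_e\ge0,\qquad f^T\Psi f\ge0,\qquad \delta_r^T\Psi f\ge\tau\sqrt\nu\ge\tau^{3/2}.$$

The vector $x=\delta_r+\Gamma^{-1/2}f$ therefore satisfies $x^T\Psi x\ge2\tau^{3/2}\Gamma^{-1/2}$ and $x^T\eta^{-1}x\le4$. Altogether,

$$\lambda\ge\max\Big\{\frac\tau\Gamma,\ \frac{\tau^{3/2}}{2\sqrt\Gamma}\Big\},$$

and (1.5) gives the bound. ∎

### 3.3 *Maps that attain the bound

We smooth the function of Chapter 2 and then perturb it slightly. Let $R=\lfloor\sqrt{K/32}\rfloor$. Let $\beta$ be the fourfold convolution of the uniform distribution on $R$ consecutive integers, centered at 0. It is even, unimodal and supported on $|i|\le2R-2$. Define

$$m(r)=\beta\big(\tfrac{r_1+r_2}2\big)\,\beta\big(\tfrac{r_1-r_2}2\big)\quad(r\in S),\qquad m(r)=0\quad(r\notin S).$$

In the coordinates $k=(\xi_1+\xi_2,\ \xi_1-\xi_2)$, the symbol of $A$ and the Fourier transform of $m$ are

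$$c=\cos\xi_1\cos\xi_2,\qquad \hat m=d(\xi_1)^4\,d(\xi_2)^4,\qquad\text{where }d(\xi)=\frac{\sin R\xi}{R\sin\xi}.$$

Passing from $k$ to $k'=k+(\pi,\pi)$ changes the sign of $c$ and leaves $\hat m$ unchanged.

Put $P=(1-c^2)\hat m$, and let $\Delta=(m-A^2m)(0)$ be its mean. We have $1-c^2\le\sin^2\xi_1+\sin^2\xi_2$, and the mean of $d^2$ is $1/R$. Hence

$$0\le P\le2R^{-2}d(\xi_1)^2d(\xi_2)^2\le2R^{-2},\qquad0\le\Delta\le2R^{-4}.\tag{3.2}$$

With $\alpha=\frac14\min\{1,R/\sqrt\Gamma\}$ and $\rho=\frac{\Gamma-1}{\Gamma+1}$, we choose

$$2\phi=Am+A^2m-\alpha(m-A^2m)+2\alpha\Delta(\delta_0+A\delta_0),\qquad\eta_j=1+\rho(-1)^{j_1+j_2}.$$

Then

$$\hat\phi=\tfrac{1+c}2\Big[\big(c-\alpha(1-c)\big)\hat m+2\alpha\Delta\Big].\tag{3.3}$$

**Membership in $\mathcal H(K,\Gamma)$.** The function $\phi$ is even. It is nonnegative because $A^2m\ge m/4$. It has at most $(4R-1)^2+(4R-2)^2\le K$ nonzero entries, and its range is less than $4R\le n/2$. Since $\hat\phi(\pi,\pi)=0$, all row sums of $H$ equal $D_0=1+2\alpha\Delta$. The point reflection in a node preserves $\eta$, so $H$ is admissible.

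It remains to check that $\phi$ is largest at 0, where $2\phi(0)=A^2m(0)+\alpha\Delta$. The functions $A^2m$ and $m-A^2m$ have nonnegative Fourier transforms, so their absolute values are largest at 0. This settles the marked nodes. On the unmarked nodes, $Am$ is a product of two even unimodal sequences in the rotated coordinates. It is therefore largest at the four neighbors of 0, where it equals $A^2m(0)$. So $2\phi\le A^2m(0)+\alpha\Delta/2$ on the unmarked nodes.

**The stability limit.** By (3.3), the symbol of $\Psi=L\Phi$ is

$$2P\big((1+\alpha)c-\alpha\big)+4\alpha\Delta(1-c^2).$$

The second summand raises the largest eigenvalue $\lambda$ of $\eta^{1/2}\Psi\eta^{1/2}$ by at most $8\alpha\Delta$. For the first summand, the eigenvalues belonging to the pair of waves $k,k'$ are those of

$$2P\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}\begin{pmatrix}(1+\alpha)c-\alpha&0\\0&-(1+\alpha)c-\alpha\end{pmatrix}.$$

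This matrix has trace $-4\alpha P$. Its determinant is at least $-25P^2/\Gamma$, since $1-\rho^2\le4/\Gamma$ and $\alpha\le\frac14$. A positive eigenvalue $z$ thus satisfies $z^2+4\alpha Pz\le25P^2/\Gamma$, and so $z\le25P/(4\alpha\Gamma)$. With (3.2) and our choice of $\alpha$,

$$\lambda\le\frac{13}{\alpha\Gamma R^2}+\frac{16\alpha}{R^4}\le\frac{56}{\min\{R^2\Gamma,\ R^3\sqrt\Gamma\}}.$$

Therefore

$$\boxed{s^{*2}\ge\tfrac3{56}\min\{R^2\Gamma,\ R^3\sqrt\Gamma\}.}$$

Section A.4 shows that $H$ is laterally stable once $R$ exceeds an absolute constant. This completes the proof of Theorem 3.2. ∎

### 3.4 Summary of the results

| neighborhood and rates | maps | $s^*$ |
|---|---|---|
| NN, equal rates, $n\to\infty$ [RS88, Sch09] | all three | $\sqrt{3q/(q+1)}\le1.604$ |
| admissible, symmetric, balanced, $N\ge CK$ | all three | at most $C\sqrt K$ |
| best in $\mathcal H(K,\Gamma)$, $K\ge C$, $N\ge CK$ | (4,4) | $\asymp\min\{K^{1/2}\Gamma^{1/2},K^{3/4}\Gamma^{1/4}\}$ |
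| Eq. (2.1), $K\le13$, rates 0 and 1 | all three | $\infty$ |

# Part IV. Epilogue

## 4 Conclusion and Outlook

Changing the regular map improves the NN limit by at most 7%. With symmetric, balanced cooperation, multiplying the limit by a factor $x$ requires of order $x^2$ adapted neurons. Winner-dependent rates escape this restriction, and switching off a suitable periodic set of winners removes the limit altogether. The cost is that one half of the samples are ignored, or two thirds on the (3,6)-map.

All these statements concern local stability. We have not excluded folded equilibria that coexist with the flat one, and we have not estimated the size of its basin of attraction. We also leave open whether the upper bounds hold without the assumption of balance, and whether a similar cancellation is possible in the curved feature spaces of the General Riemannian SOM.

# Part V. Appendix

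## A Calculations/Proofs

### A.1 Proof of Lemma 1.1

Let $|w-\bar w|\le\delta$. The cell $V_j(w)$ differs from $V_j(\bar w)$ by thin layers along its $q$ side faces, and by sets within distance $O(\delta)$ of its vertical edges. The latter include any newly created faces and have volume $O(\delta^2)$.

The face towards $j+e$ consists of the points $(j+\frac e2+te^\perp,\ z)$ with $|t|\le\ell/2$ and $|z|\le s$. Differentiating the equation $|v-w_j|^2=|v-w_{j+e}|^2$ shows that the face moves outwards by

$$\tfrac12e\cdot(u_j+u_{j+e})+t\,e^\perp\cdot(u_j-u_{j+e})+z\,(y_j-y_{j+e})+O(\delta^2).$$

The area of a face is $4/q$ times the cell volume $2sa_0$. The means of $t^2$ and $z^2$ over a face are $\ell^2/12$ and $s^2/3$. Write $v=(x,z)$. The first-order changes of the integrals of $1$, $x-j$ and $z$ over $V_j$, divided by $2sa_0$, are then respectively

$$2\langle e\cdot u_{j+e}\rangle_e,\qquad\Big\langle ee^T(u_j+u_{j+e})+\tfrac{\ell^2}3e^\perp e^{\perp T}(u_j-u_{j+e})\Big\rangle_e,\qquad\tfrac{s^2}3(Ly)_j .$$

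The first is $p_j$. The second is $\mu_j$, because $ee^T=\frac12(I+T_e)$, $e^\perp e^{\perp T}=\frac12(I-T_e)$ and $\langle T_e\rangle_e=0$. Inserting

$$v-w_r=\big((x-j)+(j-r)-u_r,\ z-y_r\big)$$

in $F_r$ gives (1.2) and (1.3). ∎

### A.2 Proof of Corollary 2.2

Near the translates of $\bar w$, write $w$ as a horizontal translate of $\bar w+x$, where the horizontal components of $x$ sum to zero. The field $F$ is translation invariant. By Lemma 1.1, the expected increment of $x$ is therefore $\varepsilon_t(Jx+O(|x|^2))$, and by Theorem 2.1 all eigenvalues of $J$ have negative real part. The increment itself is $O(\varepsilon_t)$.

Choose a positive definite quadratic form $Q$ with $\nabla Q(x)\cdot Jx=-|x|^2$. There are $Q_0,c_1,C_1>0$, depending on $s$ and $n$, such that

$$\mathbb E[Q(x_{t+1})\mid w(0),\dots,w(t)]\le(1-c_1\varepsilon_t)Q(x_t)+C_1\varepsilon_t^2$$

whenever $Q(x_t)<Q_0$ and $\varrho$ is small. Stop the process when $Q(x_t)\ge Q_0$. The stopped sequence $Q(x_t)+C_1\sum_{i\ge t}\varepsilon_i^2$ is a nonnegative supermartingale with initial value $O(\varrho)$. So the probability of ever stopping is $O(\varrho)$, which is at most $\delta$ for small $\varrho$.

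Almost surely on the event that we never stop, $Q(x_t)$ converges. Summing the displayed inequality also gives $\sum\varepsilon_tQ(x_t)<\infty$ there. Since $\sum\varepsilon_t=\infty$, the limit is zero. ∎

### A.3 Proof of Eq. (3.1)

Each periodic map is vertex-transitive: translations suffice for $q=4,6$, and for $q=3$ we add the point reflection in the midpoint of an edge. So $E_t$ has constant diagonal.

Let $S^*$ be the lattice reciprocal to $S$. Decompose $A$ according to the characters $k\in n^{-1}S^*/S^*$, and let $c=c(k)$ be as in (2.3). For $q=3,4$, the block of $A$ is $\left(\begin{smallmatrix}0&c\\\bar c&0\end{smallmatrix}\right)$. For $q=6$, it is $\frac12(cW+\bar cW^{-1})$, where $W$ permutes the three colors cyclically. In all cases the block has norm at most $|c|$. The corresponding eigenvalues of $L$ are thus at least

$$4(1-|c|)\ge2(1-|c|^2)=2\big\langle\big\langle1-\cos k\cdot(e-e')\big\rangle\big\rangle\ge\operatorname{dist}(k,S^*)^2/C .$$

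The last step holds because the differences $e-e'$ include a basis of $S$. Hence $L$ has at most $C(1+n^2t)$ eigenvalues in $[0,t]$, and division by $N$ gives (3.1). ∎

### A.4 Lateral stability of the maps of Section 3.3

All constants in this section are independent of $R$, $\alpha$, $\rho$, $n$ and $k$. For a wave $ue^{ik\cdot r}$ on the square map, (1.4) gives $\mu=a(k)u$ and $p=i\gamma(k)\cdot u$, where

$$a(k)=\tfrac16\operatorname{diag}(4+3\cos k_1-\cos k_2,\ 4+3\cos k_2-\cos k_1),\qquad\gamma(k)=(\sin k_1,\sin k_2)^T .$$

Put $Y(k,l)=\hat\phi(k)a(l)+\nabla\hat\phi(k)\gamma(l)^T$. On the pair of waves $k,k'$, equation (1.3) has the matrix

$$J=\begin{pmatrix}Y(k,k)-D_0I&\rho\,Y(k,k')\\\rho\,Y(k',k)&Y(k',k')-D_0I\end{pmatrix}.$$

We may label the pair so that $|\xi_1|,|\xi_2|\le\pi/2$. For $k=0$ the matrix is triangular, with eigenvalues $0,0,-D_0,-D_0$. From now on let $k\ne0$, and put

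$$\theta=\min\{1,R^2|k|^2\},\qquad\omega=(1+R|k|)^{-3}.$$

Then $|k|^2\omega\le\theta/R^2$ and $\Delta\le C\omega$.

**The leading term.** For $|\xi|\le\pi/2$ we have $|d(\xi)|+|d'(\xi)|/R\le C/(1+R|\xi|)$. Hence $\hat m+|k||\nabla\hat m|\le C\omega$, both at $k$ and at $k'$. Moreover $1-c(k)=1+c(k')=O(|k|^2)$, and $\nabla c=O(|k|)$ at both points. So (3.3) gives

$$\hat\phi(k)=\hat m+2\alpha\Delta+O(|k|^2\omega),\qquad\nabla\hat\phi(k)=\nabla\hat m+O(|k|\omega),$$

$$\hat\phi(k')=O(|k|^2\omega),\qquad\nabla\hat\phi(k')=O(|k|\omega).$$

Since $a(k)=I+O(|k|^2)$ and $\gamma(k)=-\gamma(k')=k+O(|k|^3)$, we obtain

$$J=\begin{pmatrix}Z+O(\theta/R^2)&O(1)\\O(\theta/R^2)&-D_0I+O(\theta/R^2)\end{pmatrix},\qquad Z=(\hat m-1)I+\nabla\hat m\,k^T.\tag{A.1}$$

**The matrix $Z$.** In an orthonormal basis containing $k/|k|$, the matrix $Z$ is triangular, with diagonal entries $\hat m-1$ and $\hat m-1+k\cdot\nabla\hat m$. Its off-diagonal entry has absolute value at most $|k||\nabla\hat m|\le C\theta$. For $R|k|\le1$, this bound holds because $m$ is an even probability distribution of range less than $4R$.

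We claim that both diagonal entries are at most $-\theta/(8\pi^2)$ when $R\ge2$.

Suppose first that $|\xi_1|,|\xi_2|\le\pi/R$. The function $d(\xi)$ is the mean of $\cos t\xi$ over $t=1-R,3-R,\dots,R-1$. On $[0,\pi/R]$ it is nonnegative and decreasing. The inequality $\cos x\le1-2x^2/\pi^2$ for $|x|\le\pi$ gives $d(\xi)\le1-R^2\xi^2/(2\pi^2)$ there. Thus $k\cdot\nabla\hat m\le0$ and $\hat m\le1-R^2|k|^2/(8\pi^2)$.

For $\pi/R\le|\xi|\le\pi/2$ we have $|d(\xi)|\le\frac12$ and

$$\xi\,(d^4)'=4d^3\frac{\xi}{\sin\xi}\cos R\xi-4d^4\,\xi\cot\xi\le\frac\pi4 .$$

So if at least one $|\xi_i|$ exceeds $\pi/R$, then $\hat m\le\frac1{16}$ and

$$\hat m+k\cdot\nabla\hat m\le\tfrac1{16}+\tfrac\pi4+\tfrac\pi{64}<\tfrac9{10}.$$

This proves the claim. It follows that $\|(zI-Z)^{-1}\|\le C/\theta$ whenever $\operatorname{Re}z\ge0$.

**Conclusion.** Let $\operatorname{Re}z\ge0$ and let $R$ be large. By (A.1), the lower right block of $zI-J$ has an inverse of norm at most 2. Its Schur complement is $zI-Z+O(\theta/R^2)$, which is invertible once $R$ exceeds an absolute constant. Hence $J$ has no eigenvalue with nonnegative real part. ∎
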